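\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MO}{\textnormal{\textsc{Max}}}

\title{Hitting Most Ranges of an Infinite Range Space\\ with a Maximization Oracle: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elbassioni showed how to hit all but a $\delta$-fraction of the ranges of an infinite range space with few points. His algorithm is given a finite measure on the ranges, an $\epsilon$-net finder, and an oracle that returns a point hitting at least $1-\omega$ times the largest possible weight. We give a short proof of his theorem. Suppose that a finite hitting set exists, let $z^*$ be the fractional optimum, and let $\eps,\delta,\omega\in(0,1)$. At most $\frac{4z^*}{\eps^2(1-\omega)}\log_2\frac2\delta$ oracle calls produce a measure of total mass at most $\frac{(1+\eps)^2}{1-\omega}z^*$ under which a $(1-\delta)$-fraction of the ranges have mass at least $1$. One net for this measure hits all these ranges. The algorithm uses the classical multiplicative weight updates. Its analysis consists of one averaging step and one comparison between two powers of $1+\eps$.
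\end{abstract}

\section{Introduction}

A range space $\cF=(Q,\cR)$ consists of a set $Q$ of points and a family $\cR$ of subsets of $Q$, called ranges. Both may be infinite. A set of points that meets every range is a \emph{hitting set}. We write $\OPT$ for the least size of a hitting set, and $z^*$ for the optimum of the fractional relaxation.

For finite range spaces, Br\"onnimann and Goodrich~\cite{BG95} turned small $\epsilon$-nets into small hitting sets by repeatedly reweighting the points. Long~\cite{L01} and Even, Rawitz and Shahar~\cite{ERS05} showed that the weights can instead be read from a fractional solution. Elbassioni~\cite{E16} extended the second method to infinite range spaces. He allows a $\delta$-fraction of the ranges to be missed, and computes the fractional solution with a number of oracle calls that is logarithmic in $1/\delta$.

\paragraph{Informal main theorem.} Suppose that $\cF$ has VC-dimension $d\ge1$ and a finite hitting set, and that a finite measure on $\cR$ is given. Suppose also that, for any weighting of the ranges, an oracle finds a point hitting at least half of the largest possible weight. Then $O(z^*\log\frac2\delta)$ oracle calls and one random sample give, with probability at least $\frac12$, a set of $O(dz^*\log(2z^*))$ points that hits a $(1-\delta)$-fraction of $\cR$.

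\medskip

The algorithm of~\cite{E16} selects points until most ranges have been hit $T$ times, and gives each selected point mass $1/T$. Its analysis takes five lemmas and a claim. One potential bounds the number of iterations. Another bounds the mass, through a pigeonhole argument on the cells into which the selected points divide $\cR$. The number of cells depends on the number of iterations, which depends on $T$, so an implicit inequality for $T$ must then be solved. Our proof removes these steps.
\begin{itemize}
\item We bound the potential from below using all the insufficiently hit ranges together. No cells are counted, and $T$ is an explicit function of $\eps$ and $\delta$.
\item The mass is the number of iterations divided by $T$, so one estimate bounds both. There is one potential, and no range is ever removed from it.
\item We divide weights by $1+\eps$ and express both bounds on the potential as powers of $1+\eps$. Comparing exponents gives the approximation ratio directly, with the last iteration included and no error terms left to estimate.
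\end{itemize}

This proves the two main results of~\cite{E16}, Theorems~8 and~9 of the arXiv version, with better parameters. One point about the statement needs care. If $(1/r)$-nets have size $s_\cF(r)$, then the argument of~\cite{E16} yields $s_\cF(\frac{1+5\eps}{1-\omega}z^*)$ points. This is written as $O(s_\cF(z^*))$ in its abstract and as $s_\cF(z^*)$ in its Theorem~9. We keep the factor visible and prove the bound $s_\cF(\frac{(1+\eps)^2}{1-\omega}z^*)$. Appendix~\ref{sec:size} gives a condition under which this equals $s_\cF(z^*)$, and shows that the factor cannot be dropped in general when points are obtained only from the oracles. We do not revisit the implementations of the oracle or the geometric applications in~\cite{E16}.

\paragraph{Related work.} The ingredients of the proof are classical, and the contribution is only a shorter route to the theorem. The averaging step is the one behind Lov\'asz's analysis of greedy covering~\cite{L75}. Up to a change of parameter, the update rule is Young's rule for finite fractional set cover~\cite{Y95}, which he derives from a Chernoff bound by means of pessimistic estimators. The stopping rule is taken from~\cite{E16}, which builds on Garg and K\"onemann~\cite{GK98}. Bounding a total weight from both sides is the weighted majority argument~\cite{LW94}. Using it to bound the \emph{fraction} of poorly covered elements is familiar from boosting~\cite{F95,SFBL98}.

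Elbassioni's later article~\cite{E23} treats measurable range spaces and reduces the problem to a set of $O(z^*\log\frac1\delta)$ points. We therefore claim no priority for a support bound of this order, or for dispensing with VC-dimension in the fractional problem. We have seen only the abstract of~\cite{E23}, so the comparison of proofs above refers to~\cite{E16}.

\medskip

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:main} states the results. The algorithm is in Section~\ref{sec:alg} and its complete analysis is in Section~\ref{sec:analysis}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and assumptions}

For $q\in Q$, put $\cR[q]:=\{R\in\cR: q\in R\}$. We label the assumptions as in~\cite{E16}. Assumption (A1) of that paper bounds the number of traces of $\cR$ on $r$ points by $r^\gamma$, where $\gamma\ge1$. We do not need it.
\begin{itemize}
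\item[(A2)] $\cF$ has a finite hitting set.
\item[(A3)] A finite nonzero measure $w_0$ on $\cR$ is given. We scale it so that $w_0(\cR)=1$.
\end{itemize}
Two conventions are shared with~\cite{E16}. First, an algorithm may compare with $\delta$ the measure of the ranges that contain fewer than $T$ of its selected points. Second, integrals over points and over ranges may be exchanged. Formally, we take the set $\{(q,R):q\in R\}$ to be measurable in $Q\times\cR$.\footnote{If only finitely supported measures are admitted in \eqref{FH} below, it suffices that every $\cR[q]$ be measurable.}

\subsection{$\epsilon$-nets}

Let $\mu$ be a finite nonzero measure on $Q$ and let $r\ge1$. A \emph{$(1/r)$-net} for $\mu$ is a set of points that meets every range $R$ with $\mu(R)\ge\mu(Q)/r$. A \emph{net finder of size $s_\cF$} takes $r$ and a finitely supported $\mu$, and returns such a net with at most $s_\cF(r)$ points. Here $s_\cF$ is a non-decreasing function. The following standard result is used only in Corollary~\ref{cor:vc}.

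\begin{theorem}[\cite{HW87,BEHW89}]\label{thm:net}
If $\cF$ has VC-dimension $d\ge1$ and $\mu$ is finitely supported, then $O(dr\log(2r))$ independent samples from $\mu/\mu(Q)$ form a $(1/r)$-net with probability at least $\frac12$.
\end{theorem}

\subsection{The fractional problem}

Call a finite measure $\mu$ on $Q$ \emph{feasible} if $\mu(R)\ge1$ for every $R\in\cR$, and define
\begin{equation}\label{FH}
z^*:=\inf\{\mu(Q):\mu\text{ is feasible}\}.
\end{equation}
Every feasible measure has mass at least $1$, and the counting measure of a finite hitting set is feasible. Hence $1\le z^*\le\OPT<\infty$. A measure $\mu$ is an \emph{$(\alpha,1-\delta)$-approximate solution} if
\[
\mu(Q)\le\alpha z^*\qquad\text{and}\qquad w_0(\{R\in\cR:\mu(R)\ge1\})\ge1-\delta .
\]

\section{Solving the fractional problem: main result}\label{sec:main}

The last assumption is the maximization oracle.
\begin{itemize}
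\item[(A4)] Given a finite measure $w$ on $\cR$ and $\omega\in(0,1)$, the oracle $\MO(\cF,w,\omega)$ returns a point $p$ such that $w(\cR[p])\ge(1-\omega)\,w(\cR[q])$ for all $q\in Q$. A randomized oracle also receives a bound on the probability with which it may fail.
\end{itemize}

\begin{theorem}\label{thm:frac}
Let $\cF$ satisfy (A2)--(A4), and let $\eps,\delta,\omega\in(0,1)$. With a deterministic oracle, Algorithm~\ref{alg} is deterministic and makes
\[
K\le\frac{4z^*}{\eps^2(1-\omega)}\log_2\frac2\delta
\]
oracle calls. It returns a $\bigl(\frac{(1+\eps)^2}{1-\omega},1-\delta\bigr)$-approximate solution supported on at most $K$ points. With a randomized oracle, the bound on $K$ and the guarantees on the output hold with probability at least $1-\sigma$, for any prescribed $\sigma\in(0,1)$.
\end{theorem}

Theorem~8 of~\cite{E16} has the ratio $\frac{1+5\eps}{1-\omega}$ and the bound
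\[
K=O\Bigl(\frac{\gamma}{\eps^3(1-\omega)}\log\frac\gamma\eps\cdot\OPT\log\frac{\OPT}{\eps\delta(1-\omega)}\Bigr),
\]
where, as usual, logarithmic factors are read as at least $1$. Both follow from Theorem~\ref{thm:frac}, since $(1+\eps)^2\le1+3\eps$ and $z^*\le\OPT$. Rounding as in~\cite{L01,ERS05} gives the main theorem.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\cF$ satisfy (A2)--(A4) with a deterministic oracle, and let $\eps,\delta,\omega\in(0,1)$. There is a deterministic algorithm that makes at most $\frac{4z^*}{\eps^2(1-\omega)}\log_2\frac2\delta$ calls to $\MO$ and one call to a net finder of size $s_\cF$, and returns at most
\[
s_\cF\Bigl(\frac{(1+\eps)^2}{1-\omega}\,z^*\Bigr)
\]
points that hit a family of ranges of $w_0$-measure at least $1-\delta$.
\end{theorem}

\begin{proof}
Take $\mu$ from Theorem~\ref{thm:frac} and put $r:=\mu(Q)$. Then $r\ge1$, because some range has mass at least $1$. A $(1/r)$-net for $\mu$ meets every range with $\mu(R)\ge1$, and the finder returns one with at most $s_\cF(r)$ points.
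\end{proof}

\begin{corollary}\label{cor:vc}
Let $\cF$ have VC-dimension $d\ge1$ and satisfy (A2)--(A4) with a deterministic oracle, and let $\delta\in(0,1)$. After $O(z^*\log\frac2\delta)$ oracle calls, one can sample $O(dz^*\log(2z^*))$ points that, with probability at least $\frac12$, hit a family of ranges of $w_0$-measure at least $1-\delta$.
\end{corollary}

\begin{proof}
In the preceding proof take $\eps=\omega=\frac12$, so that $r\le\frac92z^*$, and obtain the net from Theorem~\ref{thm:net}.
\end{proof}

\section{The algorithm}\label{sec:alg}

Set
\begin{equation}\label{eq:T}
b:=1+\eps,\qquad T:=\Bigl\lceil\frac1\eps\log_b\frac1\delta\Bigr\rceil,
\qquad\text{so that}\qquad b^{-\eps T}\le\delta .
\end{equation}
The algorithm selects points $p_1,p_2,\ldots$, which need not be distinct. Let $h_t(R)$ be the number of indices $i\le t$ with $p_i\in R$. Let $w_t$ be the measure with density $b^{-h_t}$ with respect to $w_0$. In other words, each hit divides the weight of a range by $b$.

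\medskip
\begin{algorithm}[H]
\KwData{A range space $\cF$ satisfying (A2)--(A4), and $\eps,\delta,\omega\in(0,1)$.}
$t\gets0$\;
\While{$w_0(\{R\in\cR:h_t(R)<T\})>\delta$}{
  $p_{t+1}\gets\MO(\cF,w_t,\omega)$\;
  $t\gets t+1$\;
}
\Return{the measure $\widehat\mu$ that puts mass $1/T$ on each of $p_1,\ldots,p_t$, counting repetitions}\;
\caption{Computing the fractional solution}\label{alg}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

Put $Z:=bz^*/(1-\omega)$, and note that $Z>1$. Until the last paragraph of this section, we assume that every answer of the oracle is correct.

\subsection{Bounding the potential}

\begin{lemma}\label{lem:pot}
After $t$ iterations, $w_t(\cR)\le b^{-t/Z}$.
\end{lemma}

\begin{proof}
We have $w_0(\cR)=1$. Consider the iteration that selects $p=p_{t+1}$. For every feasible $\mu$, exchanging the order of integration and applying (A4) gives
\[
w_t(\cR)\le\int_\cR\mu(R)\,dw_t(R)=\int_Qw_t(\cR[q])\,d\mu(q)\le\frac{\mu(Q)}{1-\omega}\,w_t(\cR[p]).
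\]
Taking the infimum over $\mu$, we get $w_t(\cR[p])\ge\frac bZ\,w_t(\cR)$. The ranges in $\cR[p]$ lose the fraction $1-\frac1b=\frac\eps b$ of their weight, so
\[
w_{t+1}(\cR)\le\Bigl(1-\frac\eps Z\Bigr)w_t(\cR)\le b^{-1/Z}\,w_t(\cR).
\]
The last step is Bernoulli's inequality $(1+\eps)^{-x}\ge1-\eps x$, valid for $x\ge0$.
\end{proof}

\subsection{Bounding the number of iterations}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Suppose that the loop condition holds after $t$ iterations. Then $h_t\le T-1$ on a family of $w_0$-measure greater than $\delta$. Together with \eqref{eq:T} and Lemma~\ref{lem:pot}, this gives
\[
b^{\,1-bT}=b^{-\eps T}\,b^{\,1-T}\;\le\;\delta\,b^{\,1-T}\;<\;w_t(\cR)\;\le\;b^{-t/Z}.
\]
Comparing exponents, we get $t+Z<bZT$, and hence $t+1<bZT$. So the algorithm stops after $K<bZT$ iterations, and
\[
\widehat\mu(Q)=\frac KT<bZ=\frac{(1+\eps)^2}{1-\omega}\,z^* .
\]
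By the stopping rule, $\widehat\mu(R)=h_K(R)/T\ge1$ outside a family of measure at most $\delta$. Since $\log_2(1+\eps)\ge\eps$ on $[0,1]$, we have $T\le\eps^{-2}\log_2\frac2\delta$. As $b^2\le4$, the stated bound on $K$ follows.

If the oracle is randomized, allow the $i$-th call to fail with probability $\frac{\sigma}{i(i+1)}$. These numbers sum to $\sigma$, so with probability at least $1-\sigma$ all answers are correct and the argument above applies.
\end{proof}

\appendix

\section{On the form of the size bound}\label{sec:size}

This appendix is not used in the proofs above. It relates the bound in Theorem~\ref{thm:main} to the two shorter forms that appear in~\cite{E16}.

For fixed $\eps$ and $\omega$, our bound is $O(s_\cF(z^*))$ whenever $s_\cF(2r)=O(s_\cF(r))$. This covers all the net sizes used in~\cite{E16}, which are of order $r$, $r\log\log r$ or $r\log r$. The bound equals $s_\cF(z^*)$ if the fractional optimum is attained and the finder achieves the least possible size function, as the next proposition shows.

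\begin{proposition}
Assume (A2), and suppose that the infimum in \eqref{FH} is attained. Let $s(r)$ be the least integer such that every finite nonzero measure on $Q$ has a $(1/r)$-net with at most $s(r)$ points. Then $s(r)=s(z^*)$ for all $r\ge z^*$.
\end{proposition}

\begin{proof}
A hitting set is a net for every measure, so $s(r)\le\OPT$. If $r\ge z^*$, then every $(1/r)$-net for an optimal fractional solution is a hitting set, so $s(r)\ge\OPT$.
\end{proof}

For a general net finder, the bound $s_\cF(z^*)$ cannot be achieved through the oracles alone.

\begin{proposition}
For every $\omega\in(0,1)$ there are a range space of VC-dimension $1$ satisfying (A2) and (A3), a valid oracle $\MO(\cF,\cdot,\omega)$, a net finder of size $s_\cF$, and a number $\delta>0$ with the following property. No algorithm that uses only points returned by these two oracles can hit a $(1-\delta)$-fraction of the ranges with $s_\cF(z^*)$ points.
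\end{proposition}

\begin{proof}
Fix an integer $m\ge1/\omega$ and $0<\delta<1/m$. Let $Q:=\{0,1,\ldots,m\}$, let the ranges be $R_i:=Q\setminus\{i\}$ for $1\le i\le m$, and let $w_0$ be uniform. No range omits two points, so the VC-dimension is $1$. The point $0$ hits all ranges, so $z^*=1$.

Let $\MO$ return the index $i$ of a lightest range. This answer is valid, because the point $i$ hits at least the fraction $1-1/m\ge1-\omega$ of the total weight. Let the net finder return a point of positive mass if $r=1$, and the hitting set $\{1,2\}$ if $r>1$. Its size is $s_\cF(1)=1$ and $s_\cF(r)=2$ for $r>1$.

By induction on the calls, the algorithm never obtains the point $0$. Every other single point misses a range of measure $1/m>\delta$.
\end{proof}

\end{document}
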